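# A Sharp Kolmogorov-Type Inequality for Exchangeable Sums and Scans with Concave Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands, CUSUM tests and multi-scale tests compare many partial sums with a boundary. We bound the probability of a crossing in terms of the pointwise error probabilities alone. Let $S_k$ be the partial sums of $N$ exchangeable random variables, let $b$ be concave with $b(0)\ge0$, and put $p_k=P(S_k>b(k))$. Then
$$P\bigl(S_k>b(k)\text{ for some }k\bigr)\le\sum_{k=1}^N\frac{N+1}{(k+1)(N-k+1)}\;p_k\log\frac e{p_k}.$$
No moment condition is needed. We prove the corresponding inequality for scans over intervals, orthants and rectangles in separately exchangeable arrays of any dimension, for boundaries that are concave in each side length and nonnegative on empty boxes. In every case the constant factor $1$ is optimal. The proofs rest on a distribution-free identity for the numbers of records of an exchangeable walk, counted from its two ends.

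**AMS subject classifications.** 60E15, 60G09 (primary); 62G10, 62G15 (secondary).

**Key words.** Boundary crossing, confidence band, exchangeability, Kolmogorov's test, local levels, multi-scale statistic, permutation test.

## 1 Introduction and motivations

### 1.1 Kolmogorov's test and local levels

Let $\mathbb U$ be a Brownian bridge, and let $\phi$ and $\bar\Phi$ be the standard Gaussian density and survival function. Consider a boundary $b(t)=z(t)\sqrt{t(1-t)}$ with the usual monotonicity properties. By Kolmogorov's test (Erdős, 1942), $\mathbb U$ almost surely stays below $b$ near $0$ and $1$ if and only if
$$\int_0^1\frac{z(t)\phi(z(t))}{2t(1-t)}\,dt<\infty.\tag{1.1}$$
The same integral is the classical approximation to the probability of crossing a high boundary (Miller and Siegmund, 1982; Lerche, 1986).

Following Gontscharuk, Landwehr and Finner (2016), we call $p(t)=P(\mathbb U(t)>b(t))$ the *local level* at $t$. For $p=\bar\Phi(z)$ and $z\to\infty$,
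$$z\phi(z)/2\sim p\log(e/p).$$
So (1.1) can be expressed through local levels, and in that form it makes sense for any process.

### 1.2 Additive corrections

Let $\mathbb G_n$ be the uniform empirical distribution function, and let
$$K(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}.$$
Dümbgen and Wellner (2023) improved the test of Berk and Jones (1979) and the band of Owen (1995) by subtracting from $nK(\mathbb G_n(t),t)$ a correction built from
$$C_\nu=C+\nu\log(1+C^2),\qquad C(t)=\log\log\frac e{4t(1-t)}.$$
Their condition $\nu>3/4$ comes from (1.1) and reaches the empirical process through strong approximation. Their direct finite-sample argument (Section S.2 of their paper) needs $\nu>1$.

Multi-scale testing (Dümbgen and Spokoiny, 2001) has a similar gap between asymptotic and finite-sample theory. Precise approximations are known for Gaussian scans (Pickands, 1969; Siegmund and Venkatraman, 1995; Kabluchko, 2011), but they are limit statements. Finite-sample bounds usually come from chaining, peeling or a union bound over a sparse grid; see Howard et al. (2021), Walther and Perry (2022), and Bartl and Mendelson (2023). These methods rely on tail inequalities for the model at hand and typically lose at least a constant factor. Martingale mixtures lead to the integral test in sequential problems (Balsubramani, 2026), but require suitable exponential martingales.

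For smooth processes there is a better tool. Rice's formula gives an explicit upper bound that is also asymptotically accurate (Davies, 1977; Liebl and Reimherr, 2019). Partial sums are too rough for this. The discrete analogue (Worsley, 1982) counts upcrossings, and their expected number diverges in the Brownian limit.

### 1.3 The new inequalities

We show that for concave boundaries Kolmogorov's integral, written in local levels, becomes a finite-sample upper bound under exchangeability alone. This covers independent identically distributed observations, uniform spacings, ranks, and the permutation distribution of any data set. The same holds for scans. Each freely moving endpoint contributes an explicit weight and one factor of order $\log(1/p)$.

The main step concerns an exchangeable walk with $N$ steps. Let $J$ and $J'$ be its numbers of records seen from the left and from the right. Their joint law depends on the law of the steps. Nevertheless, a randomized version of $(J+1)(J'+1)/(N+1)$ is always exactly standard exponential. We have not found this identity in the literature.

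Three devices in the proofs are classical. Cutting a path at its first maximum and rotating its steps go back to Sparre Andersen (1953) and Spitzer (1956); see Feller (1971, Chapter XII). Replacing a boundary by its tangents goes back to Strassen (1967). Counting local maxima is standard in the theory of random fields; see Aldous (1989).

- Section 2 states the inequality, its optimality and the identity.
- Section 3 applies the inequality to confidence bands, multi-scale permutation tests, tests of independence and spatial scans.
- Sections 4 and 5 contain the proofs.

## 2 Crossing probabilities under exchangeability

Let $X=(X_{\mathbf i})$ be a real random array indexed by $\prod_{j=1}^d\{1,\dots,N_j\}$. It is *separately exchangeable* if permuting the indices along any one axis does not change its law. For $d=1$ this is ordinary exchangeability.

Each axis $j$ is either *anchored* ($r_j=1$) or *free* ($r_j=2$). Let $\mathcal I$ be the family of boxes $I=I_1\times\dots\times I_d$, where $I_j\subset\{1,\dots,N_j\}$ is a nonempty interval that starts at $1$ if axis $j$ is anchored. Thus $r=r_1+\dots+r_d$ is the number of moving endpoints. We write
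$$S(I)=\sum_{\mathbf i\in I}X_{\mathbf i},\qquad \mathbf k(I)=(|I_1|,\dots,|I_d|).$$

A function $b:\prod_j\{0,\dots,N_j\}\to\mathbb R$ is an *admissible boundary* if it is concave in each argument separately and $b(\mathbf k)\ge0$ whenever some $k_j=0$. Its local levels are
$$p(\mathbf k)=P\bigl(S(I)>b(\mathbf k)\bigr),\qquad \mathbf k(I)=\mathbf k.$$
They do not depend on the position of $I$. Define the weights
$$w_{1,N}(k)=\frac{N+1}{(k+1)(N-k+1)},\qquad w_{2,N}(k)=\frac{(N+1)(N+2)}{(k+1)(k+2)(N-k+2)}$$
and the increasing functions
$$G_r(p)=\int_0^p\log^r(1/x)\,dx,\qquad 0\le p\le1.$$
In particular, $G_1(p)=p\log(e/p)$ and $G_2(e^{-\eta})=(\eta^2+2\eta+2)e^{-\eta}$. Our main result is the following.

**Theorem 2.1.** *For every separately exchangeable array and every admissible boundary,*
$$P\bigl(S(I)>b(\mathbf k(I))\text{ for some }I\in\mathcal I\bigr)\le\sum_{\mathbf k}\Bigl(\prod_{j=1}^dw_{r_j,N_j}(k_j)\Bigr)G_r(p(\mathbf k)),\tag{2.1}$$
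*where the sum is over $1\le k_j\le N_j$. Any term of the sum may be replaced by Bonferroni's term, namely $p(\mathbf k)$ times the number of boxes in $\mathcal I$ of size $\mathbf k$. The boundary may depend on $X$, provided it is invariant under permutations along each axis.*

**Theorem 2.2.** *Fix $d$ and $r_1,\dots,r_d$. There is a sequence of arrays with independent identically distributed entries, and of admissible boundaries, along which the ratio of the two sides of (2.1) tends to $1$.*

For $d=r=1$ the inequality extends to continuous time and to an infinite horizon.

**Corollary 2.3.** **(a)** *Let $Z$ be a right-continuous process on $[0,1]$ with exchangeable increments, finite variances and $Z(0)=Z(1)=0$. Let $b\ge0$ be concave, and put $p(t)=P(Z(t)>b(t))$. Then*
$$P\bigl(Z(t)>b(t)\text{ for some }t\bigr)\le\int_0^1\frac{p(t)\log(e/p(t))}{t(1-t)}\,dt.\tag{2.2}$$

**(b)** *Let $S_k$ be the partial sums of an infinite exchangeable sequence. Let $b$ be concave on $\{0,1,2,\dots\}$ with $b(0)\ge0$, and put $p_k=P(S_k>b(k))$. Then*
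$$P\bigl(S_k>b(k)\text{ for some }k\bigr)\le\sum_{k\ge1}\frac{p_k\log(e/p_k)}{k+1}.$$

We now state the identity behind these results. For a real sequence $y=(y_1,\dots,y_N)$ with partial sums $s_0=0,s_1,\dots,s_N$, let
$$\begin{aligned}J(y)&=\#\{1\le i\le N:\ s_i>s_h\text{ for all }0\le h<i\},\\ J'(y)&=\#\{0\le i<N:\ s_i\ge s_h\text{ for all }i<h\le N\}.\end{aligned}$$

**Theorem 2.4.** *Let $Y=(Y_1,\dots,Y_N)$ be exchangeable, and put $J=J(Y)$, $J'=J'(Y)$. For every integer $q\ge0$,*
$$E\left[\binom{J+q}q\binom{J'+q}q\right]=\binom{N+q}q.\tag{2.3}$$
*Given $Y$, let $B\sim\mathrm{Beta}(J+1,N-J)$ and $\Gamma\sim\mathrm{Gamma}(J'+1)$ be independent, with $B=1$ if $J=N$. Then $B\Gamma$ is standard exponential.*

**Remark 2.5 (The Gaussian case).** Inequality (2.2) is also asymptotically attained by the Brownian bridge. For $b\equiv\lambda$ its left side is $e^{-2\lambda^2}$. Put $y=\log(t/(1-t))$, so that $p(t)=\bar\Phi(2\lambda\cosh(y/2))$. As $\lambda\to\infty$, the right side is asymptotic to
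$$\int_{\mathbb R}\lambda\cosh(y/2)\,\phi\bigl(2\lambda\cosh(y/2)\bigr)\,dy=e^{-2\lambda^2}.$$

More generally, $G_r(\bar\Phi(z))\sim2^{-r}z^{2r-1}\phi(z)$. Moreover, $Nw_{2,N}(k)\to1/(t^2(1-t))$ if $k/N\to t\in(0,1)$. For intervals, (2.1) therefore has the form of the test of Chung, Erdős and Sirao (1959) for the Brownian modulus of continuity.

Theorem 2.2 concerns the whole class of arrays, and the bound need not be tight for a particular model. For instance, the large weights near $k=N$ are suited to tied-down processes and can cost a logarithmic factor for others.

**Remark 2.6 (Concavity cannot be dropped).** Let $\theta$ and $\tau$ be independent and uniform on $\{1,\dots,N\}$. The variables
$$X_i=-2(N-\theta)+(N^2-\theta^2+\tfrac12)1\{i=\tau\}$$
are exchangeable. For $b(k)=(N-k)^2$ we have $S_k>b(k)$ if and only if $k=\theta\ge\tau$. The crossing probability thus exceeds $1/2$. But $p_k\le1/N$, so the sum in (2.1) with $d=r=1$ is $O(N^{-1}\log^2N)$.

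## 3 Statistical implications

Throughout this section, $x(t)=-\log(4t(1-t))\ge0$. The next lemma shows that common additive corrections give concave boundaries.

**Lemma 3.1.** *Let $\eta(t)=\kappa+c(x(t))$, where $\kappa>0$ and $c\ge0$ is twice differentiable with $c''\le c'\le\kappa$. Then $\sqrt{t(1-t)\eta(t)}$ is concave on $(0,1)$. This applies to $\eta=\kappa+C_\nu$ if $0\le\nu\le1$ and $\kappa\ge2$.*

### 3.1 Confidence bands

The process $\mathbb G_n(t)-t$ satisfies the assumptions of Corollary 2.3(a). So a band defined by a concave upper and a convex lower boundary for $\mathbb G_n$, enclosing the diagonal, can be calibrated from binomial tail probabilities. For the correction $C_\nu$, put
$$\alpha_\nu(\kappa)=2\int_0^1G_1\Bigl(\bar\Phi\bigl(\sqrt{2(\kappa+C_\nu(t))}\bigr)\Bigr)\frac{dt}{t(1-t)}.$$
This is finite exactly when $\nu>3/4$.

**Corollary 3.2.** *Let $3/4<\nu\le1$.*

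**(a)** *For $\kappa\ge2$,*
$$P\Bigl(\sup_{0<t<1}\Bigl[\frac{\mathbb U(t)^2}{2t(1-t)}-C_\nu(t)\Bigr]>\kappa\Bigr)\le\alpha_\nu(\kappa).$$

**(b)** *Let $\mathbb F_n$ be the empirical distribution function of $n\ge2$ independent observations from an arbitrary $F$, and let $\kappa\ge14$. With probability at least $1-\alpha_\nu(\kappa)$, for all $y$ with $0<F(y)<1$,*
$$\min\bigl\{nK(u,F(y)):u\in[0,1],\ |u-\mathbb F_n(y)|\le1/n\bigr\}\le\kappa+C_\nu(F(y)).$$

Thus one integral serves for the limit and for every sample size $n\ge2$, down to the critical exponent $3/4$. The condition $\kappa\ge14$ is used only to verify concavity.

**Remark 3.3.** Dümbgen and Wellner (2023, Section S.2) conjectured that their bound on the probability that $nK(\mathbb G_n(t),t)$ exceeds $\eta$ holds with an extra factor of order $\eta^{-1/2}$. Read literally this fails, because $P(\mathbb G_n(t)=0)=\exp(-nK(0,t))$. The allowance of one observation in part (b) removes this obstacle.

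### 3.2 Multi-scale permutation tests

Randomly permuted data are exchangeable, and their mean and variance are permutation invariant. Theorem 2.1 therefore bounds the permutation p-value of a studentized CUSUM or interval scan, with any correction as in Lemma 3.1, by a sum of $N$ terms. Each term involves only a two-sample permutation tail probability, which may be replaced by any upper bound.

**Example 3.4.** Let $X_1,\dots,X_N\in[0,1]$ be exchangeable with average $\bar X$. For an interval $I$ of length $k$, put
$$T(I)=\frac{2N\bigl((S(I)-k\bar X)^+\bigr)^2}{k(N+1-k)}.$$
Serfling's (1974) inequality for sampling without replacement states that $P(T(I)>\eta)\le e^{-\eta}$.

Let $x_k=x(k/(N+1))$ and $\eta_k=\kappa+x_k+4\log(1+x_k)$, where $\kappa\ge5$. Lemma 3.1 and Theorem 2.1 give
$$\begin{aligned}P\bigl(T(I)>\eta_{|I|}\text{ for some interval }I\bigr)&\le\sum_{k=1}^Nw_{2,N}(k)(\eta_k^2+2\eta_k+2)e^{-\eta_k}\\&\le4(\kappa+2)^2e^{-\kappa}\sum_{k=1}^N\frac1{k(1+x_k)^2}.\end{aligned}$$
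The second step uses $w_{2,N}(k)\le(N+1)^2/(k^2(N+1-k))$ and $\eta_k+2\le(\kappa+2)(1+x_k)$. The last sum is bounded in $N$. This yields explicit critical values for a scan over all intervals.

### 3.3 Tests of independence and spatial scans

Consider $n$ independent identically distributed pairs with continuous marginals. If the two components are independent, the ranks form a uniformly random permutation matrix, which is separately exchangeable. The boundary
$$b(k,l)=\frac{kl}n+z\sqrt{\frac{k(n-k)\,l(n-l)}{n^3}},\qquad z\ge0,$$
is admissible, and its local levels $p(k,l)$ are hypergeometric tail probabilities. Hence the signed root of Pearson's statistic, maximized over all pairs of cut points, exceeds $z$ with probability at most
$$\sum_{k,l}w_{1,n}(k)\,w_{1,n}(l)\,G_2(p(k,l)).$$
For the maximum over all rectangles, replace $w_{1,n}$ by $w_{2,n}$ and $G_2$ by $G_4$.

Now consider an image whose pixels are independent and identically distributed, or randomly permuted. Every concave function $h$ of the volume $v=k_1\cdots k_d$ with $h(0)\ge0$ is an admissible boundary. This includes the one-sided likelihood ratio scan in an exponential family with cumulant function $\psi$. Its boundary at threshold $\eta>0$ is $h(v)=\inf_{\theta>0}(v\psi(\theta)+\eta)/\theta$.

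## 4 Proofs for Section 2

We call a finite real sequence a *word* and write concatenation as a product. Letters carry labels, so equal values are distinguished.

A word is *rising* if each of its nonempty suffixes has a positive sum. It is *falling* if each of its prefixes has a nonpositive sum. The empty word is both. The following facts are immediate.

- Suffixes and products of rising words are rising.
- Prefixes and products of falling words are falling.
- $J(y)+1$ is the number of rising prefixes of $y$, and $J'(y)+1$ is the number of its falling suffixes.

### 4.1 Proof of Theorem 2.4

It suffices to treat a uniformly random arrangement of $N$ fixed letters. Every word $y$ has a unique factorization $y=uv$ with $u$ rising and $v$ falling: the cut is at the first maximum of the partial sums. Moreover, $J(y)=J(u)$ and $J'(y)=J'(v)$.

A factorization $u=u_0u_1\cdots u_q$ into rising words amounts to choosing $q$ rising prefixes of $u$, with repetitions allowed. There are $\binom{J(u)+q}q$ such choices. Likewise, $v$ has $\binom{J'(v)+q}q$ factorizations $v_0v_1\cdots v_q$ into falling words. Hence
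$$\sum_y\binom{J(y)+q}q\binom{J'(y)+q}q,$$
summed over all $N!$ arrangements, counts the tuples $(u_0,\dots,u_q,v_0,\dots,v_q)$ of rising words $u_i$ and falling words $v_i$ that together use each letter once.

Map such a tuple to $(u_0v_0,\dots,u_qv_q)$. By unique factorization, this is a bijection onto the $(q+1)$-tuples of arbitrary words that together use each letter once. There are $N!\binom{N+q}q$ of these, which proves (2.3).

The moments of the beta and gamma laws give
$$E[(B\Gamma)^q\mid Y]=M_q(Y):=q!\,\binom{J(Y)+q}q\binom{J'(Y)+q}q\Big/\binom{N+q}q.\tag{4.1}$$
So $E(B\Gamma)^q=q!$ for all $q$, and these moments determine the standard exponential law. ∎

### 4.2 Two lemmas for a single axis

**Lemma 4.1.** *Let $U$ be a uniformly random arrangement of $k\ge0$ fixed letters, and put $J=J(U)$. Then*
$$P(U\text{ rising})\le\frac{E(J+1)}{k+1},\qquad E\bigl[(J+1)1\{U\text{ rising}\}\bigr]\le\frac{E[(J+1)(J+2)]}{k+2}.$$
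*The same inequalities hold with "falling" and $J'$.*

*Proof.* The case $k=0$ is trivial. For a word $u$ of length $k\ge1$, let $a(u)$ be the number of $i\in\{1,\dots,k\}$ such that the rotation
$$u_{i+1}\cdots u_ku_1\cdots u_i$$
is rising. For each such $i$ the prefix $u_1\cdots u_i$ is rising, so $a(u)\le J(u)$.

If $u$ itself is rising, each nonempty rising prefix yields a rotation that is a product of two rising words. In that case $a(u)=J(u)$. Since $a$ is invariant under rotations, averaging over them gives
$$E\bigl[f(J)1\{U\text{ rising}\}\bigr]=E\bigl[f(a)\,a/k\bigr]$$
for every function $f$, where $a=a(U)$.

Take $f(a)=1$ and $f(a)=a+1$. Because $a\le k$, we have $a/k\le(a+1)/(k+1)$ and $a/k\le(a+2)/(k+2)$. Together with $a\le J$, this proves both inequalities.

For falling words, use $i\in\{0,\dots,k-1\}$ and exchange the roles of prefixes and suffixes. ∎

Fix $1\le k\le N$, and write a word of length $N$ as $y=uv$, where $u$ has length $k$. Let $u^*$ be the reversal of $u$. Define
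$$\begin{aligned}\sigma_1(y)&=1\{u\text{ rising}\}\,1\{v\text{ falling}\},\\ \sigma_2(y)&=1\{u,u^*\text{ rising}\}\sum_{i=0}^{N-k}1\{v_1\cdots v_i\text{ and }v_{i+1}\cdots v_{N-k}\text{ falling}\}.\end{aligned}$$

**Lemma 4.2.** *Let $Y=UV$ arise from a fixed word by shuffling its first $k$ letters and its last $N-k$ letters uniformly and independently. Then*
$$E\sigma_q(Y)\le w_{q,N}(k)\,EM_q(Y),\qquad q=1,2.$$

*Proof.* We have $J(U)\le J(Y)$ and $J'(V)\le J'(Y)$. For $q=1$, Lemma 4.1 and independence give
$$E\sigma_1(Y)\le\frac{E[(J(U)+1)(J'(V)+1)]}{(k+1)(N-k+1)}\le w_{1,N}(k)\,EM_1(Y).$$

For $q=2$, the sum in the definition of $\sigma_2(Y)$ equals $(J'(V)+1)1\{V\text{ falling}\}$. By Lemma 4.1 its mean is at most
$$\frac{E[(J'(V)+1)(J'(V)+2)]}{N-k+2}.\tag{4.2}$$

Suppose that $U$ and $U^*$ are rising. Then for each $0\le h\le k$, both $(U_1\cdots U_h)^*$ and $U_{h+1}\cdots U_k$ are rising. Reversing the first $h$ letters does not change the law of $U$. Therefore
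$$\begin{aligned}(k+1)P(U,U^*\text{ rising})&\le\sum_{h=0}^kP(U_1\cdots U_h\text{ and }U_{h+1}\cdots U_k\text{ rising})\\&=E\bigl[(J(U)+1)1\{U\text{ rising}\}\bigr]\\&\le\frac{E[(J(U)+1)(J(U)+2)]}{k+2}.\end{aligned}$$
Multiply this bound by (4.2) and use independence. The claim follows because
$$M_2=\frac{(J+1)(J+2)(J'+1)(J'+2)}{(N+1)(N+2)}.\qquad∎$$

### 4.3 Proof of Theorem 2.1

*Step 1: a crossing produces a local maximum.* For a size vector $\mathbf k$, let $\lambda_j=b(\mathbf k)-b(\mathbf k-e_j)$, where $e_j$ is the $j$th unit vector. Separate concavity gives
$$b(\mathbf k+he_j)\le b(\mathbf k)+h\lambda_j,\qquad -k_j\le h\le N_j-k_j.$$
For a box $I$ of size $\mathbf k$, define a word $y^{j,I}$ of length $N_j$ by
$$y^{j,I}_i=S(I_1\times\dots\times I_{j-1}\times\{i\}\times I_{j+1}\times\dots\times I_d)-\lambda_j.$$
Put $D(I)=S(I)-b(\mathbf k(I))$. If $I'$ differs from $I$ only in its $j$th factor, which may be empty, then
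$$D(I')-D(I)\ge\sum_{i\in I'_j}y^{j,I}_i-\sum_{i\in I_j}y^{j,I}_i.\tag{4.3}$$

Suppose that $\max_{\mathcal I}D>0$, and let $I$ be a maximizer that is minimal under inclusion. Empty boxes have $D\le0$. So the left side of (4.3) is nonpositive whenever $I'$ is empty or belongs to $\mathcal I$, and it is negative if in addition $I'\subsetneq I$.

Moving the right endpoint of $I_j$ now shows:

(i) The part of $y^{j,I}$ inside $I_j$ is rising, and the part to the right of $I_j$ is falling.

On a free axis, moving the left endpoint shows:

(ii) The reversal of the part inside $I_j$ is rising, and the reversal of the part to the left of $I_j$ is falling.

Call a box *critical* if $D(I)>0$, (i) holds on all axes, and (ii) holds on all free axes. Let $\beta(\mathbf k)$ be the expected number of critical boxes of size $\mathbf k$. The crossing probability is at most $\sum_{\mathbf k}\beta(\mathbf k)$. Clearly $\beta(\mathbf k)$ is at most Bonferroni's term. It remains to bound it by the term in (2.1).

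*Step 2: moving boxes to the corner.* Fix $\mathbf k$, and put
$$I^0=\prod_j\{1,\dots,k_j\},\qquad A=\{S(I^0)>b(\mathbf k)\},\qquad Y^j=y^{j,I^0}.$$
Given a box $I$ of size $\mathbf k$, reorder each axis as follows. First list $I_j$, then the indices to its left in reverse order, and then those to its right. This preserves the law of the array and carries $I$ to $I^0$. Summing over the positions of $I$ gives
$$\beta(\mathbf k)=E\Bigl[1_A\prod_{j=1}^d\sigma_{r_j}(Y^j)\Bigr],$$
where $\sigma_{r_j}$ is formed with $k=k_j$ and $N=N_j$.

*Step 3: shuffling the axes.* On each axis $j$, apply a uniformly random permutation $\pi_j$ that maps $\{1,\dots,k_j\}$ onto itself. Take these permutations independent of each other and of $X$.

The event $A$ is unchanged. The word $Y^j$ is rearranged by $\pi_j$ and is unaffected by the other permutations, since they only reorder the terms of its letters. Conditionally on $X$, the $d$ shuffled words are therefore independent, and Lemma 4.2 applies to each. The shuffled array has the same law as $X$, so
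$$\beta(\mathbf k)\le\Bigl(\prod_jw_{r_j,N_j}(k_j)\Bigr)E\Bigl[1_A\prod_jM_{r_j}(Y^j)\Bigr].\tag{4.4}$$

*Step 4: the exponential variables.* Each word $Y^j$ is exchangeable, because an arbitrary permutation along axis $j$ preserves the law of $X$. Construct variables $\mathcal E_j=B_j\Gamma_j$ from the words $Y^j$ as in Theorem 2.4, independently given $X$. Each $\mathcal E_j$ is standard exponential. By (4.1) and Hölder's inequality,
$$E\Bigl[1_A\prod_jM_{r_j}(Y^j)\Bigr]=E\Bigl[1_A\prod_j\mathcal E_j^{r_j}\Bigr]\le\prod_j\bigl(E[1_A\mathcal E_j^r]\bigr)^{r_j/r}.$$
Among events $A$ of probability $p$, the mean $E[1_A\mathcal E_j^r]$ is largest for $A=\{e^{-\mathcal E_j}\le p\}$, where it equals $G_r(p)$. Hence the expectation in (4.4) is at most $G_r(p(\mathbf k))$, and (2.1) follows.

If $b$ is a permutation-invariant function of $X$, so are the slopes $\lambda_j$. All four steps then apply unchanged. ∎

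### 4.4 Proof of Theorem 2.2

Let $f=r-d$ be the number of free axes. Let $m\to\infty$, and put $N_j=N=m^2$ and $L=\sqrt m$. Mark the cells independently with probability $1-\exp(-L/m^d)$. Set $X_{\mathbf i}=-1$ on marked cells and $X_{\mathbf i}=0$ elsewhere. The boundary
$$b(\mathbf k)=-N^{-d}\prod_j(k_j-m+1)^+\in[-1,0]$$
is admissible. A box crosses it if and only if it contains no mark and all its sides are at least $m$. For such sizes,
$$p(\mathbf k)=\exp\Bigl(-L\prod_j\frac{k_j}m\Bigr)\le e^{-L}\prod_je^{-(k_j-m)L/m}.$$

*The right side of (2.1).* Put $h=\lceil m^{3/4}\rceil$. The terms with some $k_j>m+h$ contribute at most a polynomial in $m$ times $\exp(-L-m^{1/4})$. Uniformly over the other nonzero terms,
$$w_{1,N}(k_j)\sim1/m,\qquad w_{2,N}(k_j)\sim N/m^2,\qquad G_r(p(\mathbf k))\sim L^rp(\mathbf k).$$
Summing the geometric series bounds the right side by
$$(1+o(1))\,m^{-d}(N/m)^fL^{d+f}(m/L)^de^{-L}=(1+o(1))(NL/m)^fe^{-L}.\tag{4.5}$$

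*The left side of (2.1).* If $f=0$, it equals $e^{-L}$. Otherwise, consider the $(N-m)^f$ cubes $Q\in\mathcal I$ of side $m$ that do not start at $1$ on any free axis.

For a free axis $j$, take the layer of cells immediately preceding $Q$ in direction $j$. Trim $h$ cells from both ends along every other free axis, and call the result $F_j(Q)$. Let $A_Q$ be the event that $Q$ contains no mark and every $F_j(Q)$ contains at least one. These sets of cells are disjoint and $|F_j(Q)|\sim m^{d-1}$, so
$$P(A_Q)\sim(L/m)^fe^{-L}.$$

Suppose that two distinct cubes $Q,Q'$ are offset by at most $h$ on every axis. One of them, say $Q'$, starts earlier on some free axis $j$. Then $F_j(Q)\subset Q'$, so $A_Q\cap A_{Q'}=\emptyset$. For all other pairs $|Q'\setminus Q|\ge hm^{d-1}$, and hence
$$P(A_Q\cap A_{Q'})\le\exp(-L-m^{1/4}).$$
The number of pairs is polynomial in $m$. Bonferroni's lower bound gives
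$$P\Bigl(\bigcup_QA_Q\Bigr)\ge(1-o(1))(NL/m)^fe^{-L},$$
which matches (4.5). ∎

### 4.5 Proof of Corollary 2.3

**(a)** Fix $\epsilon>0$ and let $N=2^s$. Apply Theorem 2.1 with $d=r=1$ to the increments of $Z$ on the grid $\{k/N\}$ and the boundary $b(k/N)+\epsilon$. With $t_N=\lceil Nt\rceil/N$, the bound equals $\int_0^1f_N(t)\,dt$, where
$$f_N(t)=Nw_{1,N}(Nt_N)\,G_1\bigl(P(Z(t_N)>b(t_N)+\epsilon)\bigr).$$
The paths are right-continuous and $b$ is continuous on $(0,1)$. Hence $\limsup_Nf_N(t)\le G_1(p(t))/(t(1-t))$.

If $t_N=1$, then $f_N(t)=0$. Otherwise put $v=t_N(1-t_N)$. Exchangeability and $Z(1)=0$ give
$$EZ(t_N)^2=4v\,EZ(1/2)^2.$$
Also $Nw_{1,N}(Nt_N)\le1/v$. By Chebyshev's inequality, $f_N(t)\le c_\epsilon\log(e/v)$ with $c_\epsilon$ independent of $N$. So the $f_N$ are bounded in $L^2$, and the reverse Fatou lemma applies.

It follows that the right side of (2.2) bounds the probability that $Z>b+\epsilon$ at some dyadic point. Let $\epsilon\downarrow0$ and use right-continuity.

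**(b)** Put $g_k=G_1(p_k)$, and assume that $\sum g_k/(k+1)<\infty$. By Theorem 2.1, the probability of a crossing up to time $N$ is at most
$$\sum_{k\ge1}\frac{g_k}{k+1}+\rho_N,\qquad\rho_N=\sum_{k=1}^N\frac{g_k}{N-k+1}.$$
The average of $\rho_N$ over $2^s\le N<2^{s+1}$ is at most $(s+2)a_s$, where $a_s=2^{-s}\sum_{k<2^{s+1}}g_k$. Since $\sum_sa_s\le4\sum_kg_k/k<\infty$, we have $\liminf_s(s+2)a_s=0$. Thus $\liminf_N\rho_N=0$, which proves the claim. ∎

## 5 Proofs for Section 3

*Proof of Lemma 3.1.* The function $y\mapsto y(\kappa+c(\log(1/y)))$ on $(0,1]$ has derivative $\kappa+c-c'\ge0$ and second derivative $(c''-c')/y\le0$. Its composition with $4t(1-t)$ is therefore concave, and so is the square root of that composition.

For $C_\nu$ we have $c(x)=\ell+\nu g(\ell)$, where $\ell=\log(1+x)$ and $g(\ell)=\log(1+\ell^2)$. Here $0\le g'\le1$ and $g''\le2$, and
$$c'=\frac{1+\nu g'}{1+x},\qquad c''=\frac{\nu g''-1-\nu g'}{(1+x)^2}.$$
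For $0\le\nu\le1$ this gives
$$c''\le c',\qquad0\le c'\le\frac2{1+x},\qquad c'+c''\le\frac2{1+x}.\tag{5.1}$$
In particular, the conditions of the lemma hold for $\kappa\ge2$. ∎

The proof of Corollary 3.2 uses one external result.

**Fact 5.1 (Zubkov and Serov, 2013).** *If $V\sim\mathrm{Bin}(n,t)$ with $0<t<1$, and $k$ is an integer with $nt\le k<n$, then*
$$P(V>k)\le\bar\Phi\bigl(\sqrt{2nK(k/n,t)}\bigr).$$

*Proof of Corollary 3.2.* Write $\eta=\kappa+C_\nu$ and $\bar t=1-t$. With $C$ as the variable of integration, the tails of $\alpha_\nu(\kappa)$ are comparable to $\int^\infty C^{1/2-2\nu}\,dC$. This is finite exactly when $\nu>3/4$.

Part (a) follows from Lemma 3.1 and Corollary 2.3(a), applied to $\mathbb U$ and $-\mathbb U$.

For part (b), note that $-\eta'(t)<2/t$ by (5.1). As $n\ge2$, the function $n\log(1/t)-\eta(t)$ decreases strictly from $\infty$ to $-\infty$. Let $t_0$ be its zero. For $t<t_0$, let $u=u(t)\in(t,1)$ solve $nK(u,t)=\eta(t)$. For $t\ge t_0$, put $u(t)=1$.

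We claim that $u$ is concave. Since $u\le1$ and $u(t_0-)=1$, it suffices to show that $u''\le0$ on $(0,t_0)$. Put $\xi=u/t$ and $\zeta=(1-u)/\bar t$, so that $\xi>\zeta$. Implicit differentiation gives
$$u'\log(\xi/\zeta)=\xi-\zeta+\eta'/n,\qquad u''\log(\xi/\zeta)=\eta''/n-H,$$
where
$$H=\frac{(u'-\xi)^2}{t\xi}+\frac{(u'-\zeta)^2}{\bar t\zeta}.$$

The logarithmic mean $(\xi-\zeta)/\log(\xi/\zeta)$ lies between $\sqrt{\xi\zeta}$ and $(\xi+\zeta)/2$. If $t\le1/2$, then $\eta'\le0$ and so $u'\le(\xi+\zeta)/2$. If $t\ge1/2$, then $\eta'\ge0$ and so $u'\ge\sqrt{\xi\zeta}$. Keeping the first term of $H$ in the first case and the second term in the second case, we obtain
$$H\ge\frac{(\xi-\zeta)^2}{4\xi\min(t,\bar t)}=\frac{(u-t)^2}{4u\,t\,\bar t^{\,2}\min(t,\bar t)}.$$

With $v_s=t+s(u-t)$, Taylor's formula gives
$$\frac{uK(u,t)}{(u-t)^2}=\int_0^1\frac{(1-s)\,u}{v_s(1-v_s)}\,ds.$$
The right side increases with $u$, so it is at most its value $\log(1/t)/\bar t^{\,2}$ at $u=1$. Therefore
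$$nH\ge\frac{\eta}{4t\log(1/t)\min(t,\bar t)}.$$

On the other hand, (5.1) and $t^2+\bar t^{\,2}\le\max(t,\bar t)$ yield
$$\eta''=\frac{(c'+c'')(1-2t)^2+2t\bar t\,c'}{(t\bar t)^2}\le\frac2{(1+x)\,t\bar t\min(t,\bar t)}.$$
So $u''\le0$ as soon as $\eta\ge8\log(1/t)/(\bar t(1+x))$. From $\log(1/t)\le\bar t/\sqrt t$ and $\log\bar t\le-t$ we get
$$\frac{\log(1/t)}{\bar t}\le\log(1/t)+\sqrt t\le x+\log4-t+\sqrt t\le x+\log4+\tfrac14.$$
Since $8(\log4+\frac14)<14\le\eta$, the claim follows.

Now apply Corollary 2.3(a) to $Z(t)=\mathbb G_n(t)-t$ and $b(t)=u(t)+1/n-t$. Put $k=\lfloor nu(t)\rfloor+1$. The local level is $p(t)=P(n\mathbb G_n(t)>k)$. It is zero if $k\ge n$, and otherwise Fact 5.1 gives $p(t)\le\bar\Phi(\sqrt{2\eta(t)})$. Hence
$$P\bigl(\mathbb G_n(t)>u(t)+1/n\text{ for some }t\bigr)\le\alpha_\nu(\kappa)/2.$$
Reflecting the sample about $1/2$ gives the same bound for the event that $\mathbb G_n(t)<1-u(1-t)-1/n$ for some $t$.

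Finally, $\{v\in[0,1]:nK(v,t)\le\eta(t)\}=[1-u(1-t),u(t)]$, and $\mathbb F_n$ has the same law as $\mathbb G_n\circ F$. This proves (b). ∎

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer.

Balsubramani, A. (2026). The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324.

Bartl, D. and Mendelson, S. (2023). On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47**, 47–59.

Chung, K. L., Erdős, P. and Sirao, T. (1959). On the Lipschitz's condition for Brownian motion. *J. Math. Soc. Japan* **11**, 263–274.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64**, 247–254.

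Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Dümbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.* **51**, 260–289. arXiv:1402.2918.

Erdős, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43**, 419–436.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gontscharuk, V., Landwehr, S. and Finner, H. (2016). Goodness of fit tests in terms of local levels with special emphasis on higher criticism tests. *Bernoulli* **22**, 1331–1363.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* **49**, 1055–1080.

Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. *Stochastic Process. Appl.* **121**, 515–533.

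Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion.* Springer.

Liebl, D. and Reimherr, M. (2019). Fast and fair simultaneous confidence bands for functional parameters. arXiv:1910.00131.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics* **38**, 1011–1016.

Owen, A. B. (1995). Nonparametric likelihood confidence bands for a distribution function. *J. Amer. Statist. Assoc.* **90**, 516–521.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145**, 51–73.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* **2**, 39–48.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* **23**, 255–271.

Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. *Math. Scand.* **1**, 263–285.

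Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323–339.

Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**(1), 315–343.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *J. R. Stat. Soc. Ser. B* **84**, 1608–1639.

Worsley, K. J. (1982). An improved Bonferroni inequality and applications. *Biometrika* **69**, 297–302.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57**, 539–544.
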